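# HARDNESS OF APPROXIMATING THE BEST $L_p$-NORM PERFORMANCE BOUND FOR APPROXIMATE VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munos bounded the asymptotic loss of Approximate Value Iteration (AVI) by $2\gamma(1-\gamma)^{-2}C_2^{1/p}\varepsilon$, where $\varepsilon$ bounds the $L_p$-norm of the approximation errors and $C_2$ is a concentration coefficient. On a given Markov Decision Process (MDP) the best valid constant may be much smaller. We ask whether an efficient procedure can recognize this.

Fix $1<p<\infty$, a discount factor $\gamma$, an integer $C\ge2$ and $\delta>0$. We consider explicit transition kernels with $C_2\le C$ and a sufficiently large constant number of actions, and take the worst case over rewards. We prove that it is NP-hard to distinguish kernels whose best constant is at most $\delta$ from kernels whose best constant is at least $1-(1-\gamma)/C$ times the largest possible value. That value is Munos's constant with $C/2$ in place of $C_2$. Hence, unless P = NP, every valid polynomial-time bound is essentially as large as Munos's on some kernels where the errors are almost harmless.

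The factor $C^{1/p}$ remains NP-hard to remove with two actions and known rewards, provided $\gamma$ is close enough to 1. We also obtain hardness results for Bellman residual bounds and for second-moment concentration coefficients.

**Key words.** Markov Decision Processes, Approximate dynamic programming, Error analysis, Concentration coefficients, Hardness of approximation

**AMS subject classifications.** 90C40, 90C59, 68Q17.

## 1. Introduction

We study how accurately the performance of **Approximate Value Iteration** (AVI) can be bounded on a given discounted Markov Decision Process (MDP).

AVI builds functions $V_n$ such that $V_{n+1}$ approximates the Bellman image $\mathcal TV_n$, and returns policies $\pi_n$ that are greedy with respect to (w.r.t.) $V_n$. Write $H=1/(1-\gamma)$ and $\|f\|_{p,\mu}=(\sum_x\mu(x)|f(x)|^p)^{1/p}$. Munos [12, Theorem 5.2] proved that if $\|\mathcal TV_n-V_{n+1}\|_{p,\mu}\le\varepsilon$ for all $n$, then

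$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\nu}\le 2\gamma H^2\,C_2(\nu,\mu)^{1/p}\,\varepsilon. \tag{1.1}$$

The coefficient $C_2(\nu,\mu)$ records how much mass, relative to $\mu$, a controller starting from $\nu$ can put on a single state. The conclusion of [12] raises the problem of evaluating such coefficients.

Examining one state at a time may be very wasteful. Different states may be favored by different policies, while no policy makes the distribution as a whole differ much from $\mu$. Farahmand, Munos and Szepesvári [7] replaced the supremum of the density ratio by its second moment. Xie and Jiang [17] used second moments of discounted occupancies for residual-based methods. One may hope to continue in this direction until reaching a coefficient that is both faithful to the MDP and possible to evaluate.

**We show that no such coefficient exists in general, unless P = NP.** Let $K(P)$ be the smallest constant that can replace $2\gamma H^2C_2^{1/p}$ in (1.1) for the transition kernel $P$ and all rewards. If $C_2\le C$, a small change in the argument of [12] gives

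$$K(P)\le K_{\max}:=2\gamma H^2\,(C/2)^{1/p}. \tag{1.2}$$

Our main result (Theorem 5.1) says that the two ends of the interval $[0,K_{\max}]$ cannot be told apart efficiently. For fixed $1<p<\infty$, $\gamma$, integer $C\ge2$ and small $\delta>0$, it is NP-hard to decide whether

$$K(P)\le\delta\qquad\text{or}\qquad K(P)\ge\Big(1-\frac{1-\gamma}{C}\Big)K_{\max}.$$

Here $\nu$ and $\mu$ are uniform, and the number of actions is a constant that depends on the fixed parameters. Under the Exponential Time Hypothesis (ETH), even time $2^{N^{0.99}}$ is insufficient, where $N$ is the number of states. By contrast, $C_2$ can be approximated in polynomial time.

A bound might try to escape this by using the rewards or a small action set. Theorem 6.1 shows that, for $\gamma$ close to 1, it is still NP-hard to distinguish a constant near $K_{\max}$ from one that is at most about $2\gamma H^2$, with two actions and given rewards.

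These statements concern the worst case over MDPs, so particular classes may well admit better computable bounds. Like (1.1), the bounds we consider use no information on the approximation operator other than $\varepsilon$. We work with explicit transition tables, and the hardness passes to any more compact description that can encode a table.

Earlier lower bounds address a different question. Scherrer and Lesner [13] exhibited an MDP on which the $L_\infty$ constant $2\gamma H^2$ of [3] is attained. Xi and Xie [16] showed that cycles caused by sampling noise make the quadratic horizon factor necessary for the last iterate of fitted Q-iteration. Such examples leave open the possibility of a bound that is small whenever the MDP is harmless.

On the computational side, Tsitsiklis [14] proved that checking the unichain condition is NP-hard, and Tsitsiklis and Blondel [15] proved hardness for Lyapunov exponents and joint spectral radii. Conserva and Rauber [5] point to the apparent difficulty of computing mixing times over all policies. Hardness of operator norms is studied in [2, 4]. The $L_p$ operator norm of one nonnegative matrix is tractable [4], so the difficulty here comes from the choice of policy. We know of no earlier inapproximability result for the constant in (1.1).

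Section 2 establishes (1.2). Section 3 states the tools from complexity theory, and Section 4 builds our main device from them. The main theorem and its consequences are in Section 5. Section 6 treats two actions and known rewards.

**Preliminaries.** An MDP has a state space $X$ of size $N$, a finite action set $A$, a kernel $P(x,a,x')$, rewards $r(x,a)$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P^\pi$, Bellman operator $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$ and value $V^\pi$. We use the same notation for randomized policies. We set $\mathcal TV=\max_\pi\mathcal T^\pi V$, call its fixed point $V^*$, and let $\pi^*$ be an optimal policy. A policy is greedy w.r.t. $V$ if $\mathcal T^\pi V=\mathcal TV$. As in [12], ties may be broken arbitrarily.

The measure $\mu$ is strictly positive. We write $\|\cdot\|_p$ when the weighting measure is the uniform probability. For $p=\infty$ all norms are supremum norms and $1/p=0$. The coefficients of [12] are

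$$c(m)=\max_{\pi_1,\dots,\pi_m,\,x}\frac{(\nu P^{\pi_1}\cdots P^{\pi_m})(x)}{\mu(x)},\qquad C_2(\nu,\mu)=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m).$$

An **$\varepsilon$-run** is a sequence $(V_n,\pi_n)_{n\ge0}$ in which $\pi_n$ is greedy w.r.t. $V_n$ and the errors $\varepsilon_n=\mathcal TV_n-V_{n+1}$ satisfy $\|\varepsilon_n\|_{p,\mu}\le\varepsilon$. The **best constants** are

$$K(P,r)=\sup_{\varepsilon>0}\ \sup_{\varepsilon\text{-runs}}\ \frac1\varepsilon\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\nu},\qquad K(P)=\sup_rK(P,r).$$

Their dependence on $p,\gamma,\nu,\mu$ is left implicit.

## 2. Bounds that can be computed

We start with a variant of the componentwise bound [12, Lemma 4.1] that keeps the signs of the errors.

LEMMA 2.1. *Along any run, $V^*-V^{\pi_n}=(I-\gamma P^{\pi_n})^{-1}G_n$, where*

$$0\le G_n\le\sum_{j=1}^n\gamma^j\,(P^{\pi^*}-P^{\pi_n})\,S_{n,j}\,\varepsilon_{n-j}+2\gamma^{n+1}\|V_0-V^*\|_\infty \tag{2.1}$$

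*and $S_{n,j}$ is a product of $j-1$ transition matrices of randomized policies.*

*Proof of Lemma 2.1.* The identity holds with $G_n=V^*-\mathcal T^{\pi_n}V^*\ge0$. Put $u_n=V_n-V^*$. Since $\mathcal T^{\pi_n}V_n\ge\mathcal T^{\pi^*}V_n$, we have

$$G_n\le\gamma(P^{\pi_n}-P^{\pi^*})u_n.$$

Moreover, $\gamma P^{\pi^*}u_n\le\mathcal TV_n-V^*\le\gamma P^{\pi_n}u_n$. Mixing $\pi^*$ and $\pi_n$ state by state therefore gives a randomized policy $\sigma_n$ with $u_{n+1}=\gamma P^{\sigma_n}u_n-\varepsilon_n$. Unrolling this recursion yields (2.1), with $S_{n,j}=P^{\sigma_{n-1}}\cdots P^{\sigma_{n-j+1}}$. □

Let $\Lambda(m)$ be the largest norm, as an operator from $L_{p,\mu}$ to $L_{p,\nu}$, of a product of $m$ transition matrices of randomized policies. Such a product is a convex combination of products for deterministic policies. Jensen's inequality thus gives $\Lambda(m)\le c(m)^{1/p}$.

PROPOSITION 2.2. *For $1\le p\le\infty$,*

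$$K(P)\le2^{1-1/p}\sum_{m\ge1}m\gamma^m\Lambda(m)\le2\gamma H^2\big(C_2(\nu,\mu)/2\big)^{1/p}. \tag{2.2}$$

*Proof of Proposition 2.2.* Split each error into its positive and negative parts. The $j$-th term in (2.1) is at most

$$\gamma^j\big(P^{\pi^*}S_{n,j}\,\varepsilon_{n-j}^++P^{\pi_n}S_{n,j}\,\varepsilon_{n-j}^-\big).$$

The two parts have disjoint supports, so their norms add up to at most $2^{1-1/p}\varepsilon$. Multiply by $\sum_{i\ge0}(\gamma P^{\pi_n})^i$ and apply the triangle inequality. There are $m$ pairs $i\ge0$, $j\ge1$ with $i+j=m$, which gives the first inequality. The second follows from the concavity of $t\mapsto t^{1/p}$, because the weights $(1-\gamma)^2m\gamma^{m-1}$ sum to 1. □

The right-hand side of (2.2) is easy to evaluate. The largest probability of being at a given state at time $m$ is the value of a finite-horizon MDP, so $c(m)$ is obtained from $N$ dynamic programs. Since $1\le c(m)\le1/\min_x\mu(x)$, we may truncate the series and bound its tail. This gives an upper bound on $C_2$ within a factor $1+\tau$, in time polynomial in the input size, $H$ and $\log(1/\tau)$.

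## 3. Label Cover and expanders

A *Label Cover* instance consists of a bipartite multigraph with edge set $E$, alphabets $\Sigma$ and $\Sigma'$, and a possibly partial map $\varphi_e:\Sigma\to\Sigma'$ for each edge. Write $u(e)$ and $v(e)$ for the left and right ends of $e$. Labelings $\alpha$ of the left vertices and $\beta$ of the right vertices *satisfy* $e$ if $\varphi_e(\alpha(u(e)))=\beta(v(e))$. The *value* of the instance is the largest fraction of edges that can be satisfied.

THEOREM 3.1 (Moshkovitz and Raz [11]). *For every constant $\rho>0$ there are finite alphabets and a polynomial-time map from 3-CNF formulas with $n$ clauses to Label Cover instances with at most $n^{1+o(1)}$ edges. The value is 1 if the formula is satisfiable, and at most $\rho$ otherwise.*

We also use explicit expanders [1, Chapter 21]. For every $\lambda>0$ there is a $D$ such that, on any finite set, one can build in polynomial time a $D$-regular multigraph whose averaging operator $\Gamma$ has norm at most $\lambda$ on functions of mean zero. In particular,

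$$\|\Gamma\psi\|_2\le|\mathbb E\psi|+\lambda\|\psi\|_2. \tag{3.1}$$

Finally, ETH implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ [9].

## 4. A hidden steering mechanism

We build a system with an uncontrolled component $y$ and a symbol $b$. A controller who knows a satisfying assignment can choose the next symbol exactly, relative to a hidden function of the next $y$. If the formula is unsatisfiable, every controller produces an almost uniform symbol.

### 4.1. The construction

LEMMA 4.1. *Fix an integer $R\ge2$ and $\eta>0$. There are a finite set $A$ and a polynomial-time algorithm with the following properties. From a 3-CNF formula with $n$ clauses, it builds a set $Y$ of size at most $n^{1+o(1)}$ and, for each $(y,a)\in Y\times A$, a law $Q(\cdot|y,a)$ of a pair $(y',b')\in Y\times\mathbb Z_R$, such that:*

*(i) The law of $y'$ does not depend on $a$, and $y'$ is uniform if $y$ is uniform.*

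*(ii) If the formula is satisfiable, there are a function $g:Y\to\mathbb Z_R$ and actions $a(y,s)$, $s\in\mathbb Z_R$, such that $b'=g(y')+s$ almost surely under $Q(\cdot|y,a(y,s))$.*

*(iii) If the formula is unsatisfiable and $\sum_bf(y,b)=0$ for all $y$, then*

$$\big\|\max_{a}|Qf(\cdot,a)|\big\|_2\le\eta\|f\|_2,$$

*where $Qf(y,a)$ is the mean of $f$ under $Q(\cdot|y,a)$.*

The construction borrows two known devices. Labels are encoded by all functions into a small set, in the spirit of the partition systems of [8]. Questions are grouped along an expander, as in [10]. The analysis passes through the collision form of the value, as in [6].

*Proof of Lemma 4.1.* Choose $\sqrt\rho$ and $\lambda$ at most $\eta/(2R)$. Take the instance of Theorem 3.1 and an expander on the set $E$. Let $\Gamma_1(e),\dots,\Gamma_D(e)$ be the neighbors of $e$ in the expander. Set

$$Y=E\times\{h:\Sigma'\to\mathbb Z_R\},\qquad A=\Sigma^D\times\mathbb Z_R.$$

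Given $y=(e,h)$ and $a=(a_1,\dots,a_D,s)$, draw $(y',b')$ as follows.

1. Draw $i$ uniformly in $\{1,\dots,D\}$ and let $u=u(\Gamma_i(e))$.
2. Draw a uniform edge $\tilde e$ at $u$ and let $v=v(\tilde e)$.
3. Draw a uniform edge $e'$ at $v$ and an independent uniform function $h'$. Set $y'=(e',h')$.
4. Set $b'=h'(\varphi_{\tilde e}(a_i))+s$. If $\varphi_{\tilde e}(a_i)$ is undefined, draw $b'$ uniformly and independently instead.

Each of the moves $e\to\Gamma_i(e)\to\tilde e\to e'$ preserves the uniform law on $E$ and ignores the action. This proves (i).

For (ii), let $\alpha,\beta$ satisfy every edge. Take $g(e,h)=h(\beta(v(e)))$, and let $a(y,s)$ consist of the labels $a_i=\alpha(u(\Gamma_i(e)))$ and the shift $s$.

We turn to (iii). Expectations over $u$ or $v$ refer to the ends of a uniform edge. Let $f_v(h,b)$ be the average of $f((e',h),b)$ over the edges $e'$ at $v$. For $t\in\Sigma'$ put

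$$F_s(v,t)=\mathbb E_h\,f_v(h,h(t)+s),\qquad\Phi(v,t)=\max_s|F_s(v,t)|.$$

Both are set to zero at an undefined label.

Since $f_v$ has mean zero, $F_s(v,t)$ is the inner product of $f_v$ with the function

$$(h,b)\mapsto R\,\mathbf 1\{b=h(t)+s\}-1.$$

For fixed $s$, these functions are orthogonal as $t$ varies, and each has squared norm $R-1$. Apply Bessel's inequality, sum over $s$, and use $\mathbb E_v\|f_v\|_2^2\le\|f\|_2^2$. We obtain

$$\mathbb E_v\sum_t\Phi(v,t)^2\le R^2\|f\|_2^2. \tag{4.1}$$

Now define

$$\Psi(u)=\max_{l\in\Sigma}\ \mathbb E_{\tilde e\text{ at }u}\,\Phi\big(v(\tilde e),\varphi_{\tilde e}(l)\big),$$

and let $\alpha(u)$ be a maximizing label. By Jensen's inequality and (4.1), $\mathbb E_u\Psi(u)^2\le R^2\|f\|_2^2$.

The mean of $\Psi$ is much smaller. Let $w_v(t)$ be the fraction of edges $\tilde e$ at $v$ for which $\varphi_{\tilde e}(\alpha(u(\tilde e)))=t$. Giving each $v$ its most frequent label shows that

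$$\mathbb E_v\sum_tw_v(t)^2\le\mathbb E_v\max_tw_v(t)\le\rho.$$

The Cauchy–Schwarz inequality and (4.1) then give

$$\mathbb E_u\Psi(u)=\mathbb E_v\sum_tw_v(t)\Phi(v,t)\le R\sqrt\rho\,\|f\|_2.$$

Finally, for $y=(e,h)$ and every action $a$,

$$|Qf(y,a)|\le\frac1D\sum_{i=1}^D\Psi\big(u(\Gamma_i(e))\big).$$

By (3.1), the right-hand side has norm at most $R(\sqrt\rho+\lambda)\|f\|_2\le\eta\|f\|_2$. □

### 4.2. Products of transition matrices

Define a kernel on $X=Y\times\mathbb Z_R$ by

$$P\big((y,b),a,\cdot\big)=Q(\cdot|y,a), \tag{4.2}$$

and let $\nu=\mu$ be uniform. A distribution whose $y$-marginal is uniform is at most $R\mu$. By (i), it follows that $c(m)\le R$ for all $m$.

Let $\Pi$ be the operator that averages over $b$. Again by (i), $P^\sigma\Pi f$ is a function of $y$ alone and does not depend on the policy $\sigma$. Thus

$$(P^\sigma-P^{\sigma'})\Pi=0,\qquad(I-\Pi)P^\sigma\Pi=0. \tag{4.3}$$

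LEMMA 4.2. *Assume that the formula is unsatisfiable. For randomized policies $\sigma_1,\dots,\sigma_j$, let $Z=P^{\sigma_1}(I-\Pi)P^{\sigma_2}\cdots P^{\sigma_j}$. The norm of $Z$ as an operator on $L_p$ is at most*

$$\zeta_p(j):=\begin{cases}2R\,\eta^{\theta j}&\text{if }1<p<\infty,\\ \min(2R,\sqrt N\,\eta^j)&\text{if }p\in\{1,\infty\},\end{cases}$$

*where $\theta=2\min(1/p,1-1/p)$.*

*Proof of Lemma 4.2.* By (4.3), $Z$ is the product of the $j$ matrices $P^{\sigma_i}(I-\Pi)$. Each has $L_2$ norm at most $\eta$ by (iii), so $Z$ has $L_2$ norm at most $\eta^j$. Comparison of norms gives the bound $\sqrt N\eta^j$ on $L_1$ and $L_\infty$.

Next, $Z$ is a difference of two stochastic matrices. Each sends $\mu$ to a distribution with uniform $y$-marginal, which is at most $R\mu$. Hence $Z$ has norm at most $2R$ on $L_1$ and at most 2 on $L_\infty$. The bounds on $L_1$, $L_2$ and $L_\infty$ also hold for complex vectors, and the Riesz–Thorin theorem gives the remaining case. □

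## 5. Hardness results in $L_p$-norms

Here is the idea. An error that depends only on $y$ affects all actions equally and cannot mislead a greedy policy. When the formula is unsatisfiable, every transition almost erases the rest of the error. When it is satisfiable, the kernel contains a hidden deterministic system on $R$ states, in which errors can sustain a large oscillation.

### 5.1. The best constant for AVI

THEOREM 5.1. *Fix $p\in[1,\infty]$, an integer $C\ge2$ and $\delta>0$. There are a finite action set and a polynomial-time map from 3-CNF formulas with $n$ clauses to kernels $P$ on $N\le n^{1+o(1)}$ states with the following properties. For uniform $\nu=\mu$, we have $c(m)\le C$ for all $m\ge1$, and for every $\gamma\in(0,1)$:*

*(a) if the formula is satisfiable, then*

$$\Big(1-\frac{1-\gamma}C\Big)K_{\max}\le K(P)\le K_{\max};$$

*(b) if it is unsatisfiable and $1<p<\infty$, then $K(P)\le\delta\gamma H$;*

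*(c) if it is unsatisfiable and $p\in\{1,\infty\}$, then $K(P)\le6C^2\gamma H\log_2N$.*

For fixed $\gamma$, the bound in (b) can be made arbitrarily small. Part (c) separates the two cases only when $H$ is large compared with $C^2\log N$, for example when $\gamma=1-1/N$. In that regime the theorem also applies to the classical $L_\infty$ constant $2\gamma H^2$.

*Proof of Theorem 5.1.* Use the kernel (4.2) with $R=C$ and a constant $\eta\le1/4$ to be chosen. We have seen that $c(m)\le C$. Proposition 2.2 therefore gives $K(P)\le K_{\max}$.

*Satisfiable formulas.* Call $b-g(y)\in\mathbb Z_C$ the *class* of the state $(y,b)$. Each class has measure $1/C$, and the action $a(y,s)$ *steers* to class $s$. Choose the following rewards.

| Current class | Steer to 0 | Steer to 1 | Any other action |
|---|---|---|---|
| $1$ | $0$ | $-2$ | $-2$ |
| not $1$ | $-1$ | $0$ | $-2$ |

Then $V^*=0$. Let $\omega=1/(2\gamma)$, and let $V$ equal $\omega$ on class 0, $-\omega$ on class 1, and $1/2$ elsewhere.

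An action with reward $-2$ has backed-up value at most $-3/2$ under both $V$ and $-V$. Evaluating the other actions gives

$$\mathcal TV=\tfrac12\ \text{ on class }1,\qquad\mathcal TV=-\tfrac12\ \text{ elsewhere},\qquad\mathcal T(-V)=-\mathcal TV.$$

The errors of the sequence $V_n=(-1)^nV$ thus have absolute value $(1-\gamma)\omega$ on classes 0 and 1, and vanish elsewhere. Their norm is

$$\varepsilon=(1-\gamma)\,\omega\,(2/C)^{1/p}=H/K_{\max}.$$

For even $n$, the policy that always steers to class 0 is greedy. Its loss is $\gamma H$ on class 1 and $H$ elsewhere. The $L_p$-norm of this loss is at least its mean, which is $H(1-(1-\gamma)/C)$. Dividing by $\varepsilon$ proves (a).

*Unsatisfiable formulas.* Take any rewards and any $\varepsilon$-run. By (4.3), the matrices in (2.1) may be written

$$(P^{\pi^*}-P^{\pi_n})S_{n,j}=P^{\pi^*}(I-\Pi)S_{n,j}-P^{\pi_n}(I-\Pi)S_{n,j}.$$

Lemma 4.2 yields $\limsup_n\|G_n\|_p\le2\gamma\varepsilon\sum_{j\ge1}\zeta_p(j)$. Every power of $P^{\pi_n}$ has $L_p$ norm at most $C^{1/p}\le C$. Consequently,

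$$K(P)\le2C\gamma H\sum_{j\ge1}\zeta_p(j).$$

For $1<p<\infty$, the sum equals $2C\eta^\theta/(1-\eta^\theta)$. A small enough $\eta$, depending only on $p$, $C$ and $\delta$, gives (b).

For $p\in\{1,\infty\}$, split the sum at $J=\lceil(\log_2N)/4\rceil$. It is at most $2CJ+1/3\le3C\log_2N$, which gives (c). □

The run used in (a) comes from an exact regression. Indeed, $\mathcal TV_n$ has the sign of $V_{n+1}$ at every state, so $V_{n+1}$ is its best fit in the class $\{V,-V\}$.

### 5.2. What can an efficient bound certify?

Keep $\nu=\mu$ uniform. A *valid bound* is a map $B$ from kernels with rational entries to rational numbers such that $B(P)\ge K(P)$. It may use any property of the kernel, such as moments of density ratios, mixing rates or Lyapunov functions.

COROLLARY 5.2. *Fix $1<p<\infty$, $\gamma\in(0,1)$, an integer $C\ge2$, $\delta>0$, and $0<t<(1-(1-\gamma)/C)K_{\max}$. Let $\mathcal K$ be the set of kernels with $\sup_mc(m)\le C$ and $K(P)\le\delta$.*

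*(a) If P $\ne$ NP, every valid bound computable in polynomial time exceeds $t$ on infinitely many kernels of $\mathcal K$.*

*(b) Under ETH, the same holds for running time $2^{N^\kappa}$ times a polynomial, for any $\kappa<1$.*

*(c) If NP $\ne$ coNP, no sound proof system with polynomial-time verification has proofs of polynomial length of "$K(P)\le t$" for all $P\in\mathcal K$.*

*Proof of Corollary 5.2.* We may assume that $t$ is rational and $\delta<t$. Apply Theorem 5.1 with $\delta/(\gamma H)$ in place of $\delta$. Unsatisfiable formulas are mapped into $\mathcal K$, and satisfiable ones to kernels with $K(P)>t$.

Suppose that $B\le t$ on $\mathcal K$ with finitely many exceptions. Comparing $B(P)$ with $t$, and consulting a table of the exceptions, then decides satisfiability. This proves (a), and also (b) because $N\le n^{1+o(1)}$. The proofs in (c) would be short certificates of unsatisfiability. □

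### 5.3. Bounds based on the Bellman residual

Let $K_{\rm res}(P)$ be the least constant such that

$$\|V^*-V^\pi\|_{p,\nu}\le K_{\rm res}(P)\,\|\mathcal TV-V\|_{p,\mu}$$

for all rewards, all $V$ and all $\pi$ greedy w.r.t. $V$. This is the best constant in [12, (5.8)]. For it, the upper end of the gap is exact.

PROPOSITION 5.3. *Let $1<p<\infty$. Any kernel with $\sup_{m\ge1}c(m)\le C$ satisfies $K_{\rm res}(P)\le2\gamma H(C/2)^{1/p}$. For the kernels of Theorem 5.1, equality holds if the formula is satisfiable, and $K_{\rm res}(P)\le\delta\gamma H$ otherwise.*

*Proof of Proposition 5.3.* Put $d=\mathcal TV-V$. We have $V^*-V\le(I-\gamma P^{\pi^*})^{-1}d$ and $V^\pi-V=(I-\gamma P^\pi)^{-1}d$. Subtracting cancels the terms of order zero, so

$$V^*-V^\pi\le\sum_{m\ge1}\gamma^m\big[(P^{\pi^*})^md^++(P^\pi)^md^-\big].$$

The general bound follows as in Proposition 2.2.

A constant sequence $V_n=V$ is a run with error $d$. Hence $K_{\rm res}(P)\le K(P)$, which settles the unsatisfiable case.

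In the satisfiable case, let $V$ equal $\omega=1/(2\gamma)$ on class 0, $-\omega$ on class 1, and 0 elsewhere. At $x$, give reward $\gamma V(x)-\frac12$ for steering to class 0, reward $\gamma V(x)+\frac12$ for steering to class 1, and reward $-2$ otherwise. Both steering policies are greedy, and $d=-(1-\gamma)V$. Their values are $\gamma V-\frac12$ and $\gamma V+\frac12$ respectively. The first therefore loses at least 1 at every state, whereas $\|d\|_p=(2/C)^{1/p}/(2\gamma H)$. □

### 5.4. Second-moment coefficients

Consider the following analogue of $c(m)$, of the kind used in [7, 17]:

$$\chi(m)=\max_{\pi_1,\dots,\pi_m}\sum_x\frac{(\nu P^{\pi_1}\cdots P^{\pi_m})(x)^2}{\mu(x)}.$$

We always have $1\le\chi(m)\le c(m)$. When $c(m)\le C$, the coefficient $c(m)$ thus approximates $\chi(m)$ within a factor $C$. The next result shows that any smaller factor is NP-hard to achieve.

PROPOSITION 5.4. *For the kernel (4.2) with $R=C$ and every $m\ge1$, we have $\chi(m)=C$ if the formula is satisfiable, and $\chi(m)\le1+C\eta^2$ otherwise.*

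*Proof of Proposition 5.4.* In the first case, steering to class 0 produces the uniform distribution on that class, whose second moment is $C$.

In the second case, let $\nu_m=\nu P^{\pi_1}\cdots P^{\pi_m}$. Its $y$-marginal is uniform, so for any $f$,

$$\nu_mf-\mu f=\nu_{m-1}P^{\pi_m}(I-\Pi)f.$$

Since $\nu_{m-1}\le C\mu$, the right-hand side is at most $\sqrt C\,\eta\|f\|_2$. Taking $f=\nu_m/\mu-1$ gives $\|f\|_2^2\le C\eta^2$. □

## 6. Two actions and known rewards

The rewards in Theorem 5.1(a) depend on a satisfying assignment, and the action set is large. Both features can be removed when $\gamma$ is close to 1. The harmless case then retains the factor $H^2$, and the hard question is whether it is multiplied by $(C/2)^{1/p}$.

THEOREM 6.1. *Fix $1<p<\infty$, an even integer $C\ge4$ and $\delta\in(0,1)$. There are $\gamma_0<1$ and a polynomial-time map from 3-CNF formulas to tuples $(P,r,\nu,\mu)$, with two actions and rewards in $\{0,-1\}$, such that for every $\gamma\in[\gamma_0,1)$ we have $C_2(\nu,\mu)\le(1+\delta)C$ and:*

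*(a) if the formula is satisfiable, then $K(P,r)\ge(1-\delta)K_{\max}$;*

*(b) otherwise, $K(P,r)\le K(P)\le(2+\delta)\gamma H^2$.*

*Proof of Theorem 6.1.* Let $\tau$ and $\eta$ be small positive rational constants, chosen at the end. Apply Lemma 4.1 with $R=C/2$. By duplicating actions, identify its action set with $\{0,1\}^\ell$, where $\ell$ is a constant.

*The MDP.* There are *selection states* $(y,w)$, where $w$ is a binary word of length less than $\ell$, and *cells* $(y,b,k)\in Y\times\mathbb Z_R\times\{0,1\}$.

At a selection state, the action is appended to $w$ and the reward is 0. When this completes a word $a$ of length $\ell$, the next state is the cell $(y',b',k)$, with $(y',b')\sim Q(\cdot|y,a)$ and $k$ an independent fair bit. In a cell, $y$ and $b$ never change. One action flips $k$ with reward 0, and the other stays in place with reward $-1$. Thus $V^*=0$.

Let $\nu$ be uniform on the selection states with empty word. Let $\mu$ spread mass $\tau$ uniformly over the selection states and mass $1-\tau$ uniformly over the cells. The component $y$ is uniform at all times, so

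$$c(m)\le2^\ell/\tau\quad(m<\ell),\qquad c(m)\le C/(1-\tau)\quad(m\ge\ell).$$

With $L=\ell^22^\ell/\tau$, this gives

$$C_2(\nu,\mu)\le(1-\gamma)^2L+C/(1-\tau). \tag{6.1}$$

*Satisfiable formulas.* Let $\omega=1/(2\gamma)$. Set $V_n=0$ on the selection states and

$$V_n(y,b,k)=(-1)^{n+k}\,\omega\,\mathbf 1\{b=g(y)\}.$$

At a cell of value $\omega$, both actions have backed-up value $-1/2$. At all other cells, flipping is greedy. At a selection state both actions have backed-up value 0, because $V_n$ averages to zero over $k$. Hence $\mathcal TV_n=-\gamma V_n$, and the errors have norm at most $(1-\gamma)\omega R^{-1/p}$.

Consider the greedy policy that spells out $a(y,0)$, stays at cells of value $\omega$, and flips at the other cells. From any state in the support of $\nu$, it receives reward $-1$ at every step from time $\ell+1$ on. Its loss is at least $\gamma^{\ell+1}H$, so

$$K(P,r)\ge\gamma^{\ell+1}K_{\max}. \tag{6.2}$$

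*Unsatisfiable formulas.* Given a function $f$ on the states, put $\bar f(y,b)=\max_k|f(y,b,k)|$. For the uniform measure on $Y\times\mathbb Z_R$,

$$\|\bar f\|_p\le\big(2/(1-\tau)\big)^{1/p}\|f\|_{p,\mu}.$$

Start from $y$ with the empty word and follow any sequence of policies for $m\ge\ell$ steps. The expectation of $|f|$ at the final state is at most $\max_aQ\bar f(y,a)$.

This maximum equals $P^\sigma\bar f$ for some policy $\sigma$ of the kernel (4.2). Write $P^\sigma=P^\sigma\Pi+P^\sigma(I-\Pi)$. The first matrix is stochastic and preserves the uniform measure, so its $L_p$ norm is 1. The second has norm at most $C\eta^\theta$ by Lemma 4.2. For the two-action MDP we deduce

$$\Lambda(m)\le(1+C\eta^\theta)\big(2/(1-\tau)\big)^{1/p}\qquad(m\ge\ell).$$

For $m<\ell$ we use $\Lambda(m)\le2^\ell/\tau$. Proposition 2.2 now gives

$$K(P)\le2L+2\gamma H^2\,(1+C\eta^\theta)(1-\tau)^{-1/p}. \tag{6.3}$$

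Choose $\tau$ and $\eta$ small in terms of $p$, $C$ and $\delta$. This fixes $\ell$ and $L$ independently of the formula and of $\gamma$. For all $\gamma$ close enough to 1, the three claims follow from (6.1), (6.2) and (6.3). □

## 7. Conclusion

The coefficient $C_2(\nu,\mu)$ can be evaluated because it examines one target state at a time. The best constant depends on which sets of states a single policy can concentrate on, and such sets can encode satisfying assignments. For $1<p<\infty$ and fixed $\gamma$, Theorem 5.1 shows that almost the whole gap between zero and the bound (1.2) is NP-hard to resolve.

Our reductions do not address the bound of [12] based on the one-step coefficient $C(\mu)$, which we do not control on these kernels. We also do not know the complexity of approximating $K(P)$ for $p=1$ and fixed $\gamma$. Another open direction is to identify structured classes of MDPs on which the best constant can be approximated efficiently.
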